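# A Short Proof of the Global Convergence of the Dai–Kou Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Kou proved that their truncated conjugate gradient methods, used with the improved Wolfe line search and any of four scaling parameters, satisfy $\liminf\|g_k\|=0$ whenever the objective function is bounded below, its gradient is Lipschitz continuous and the iterates are bounded. We give a short, self-contained proof under the same hypotheses. The usual analysis over blocks of iterations is replaced by a one-step inequality for the potential $\log\|d_k\|-C\,x_k^Td_k/\|d_k\|$, and sufficient descent is obtained from an orthogonal decomposition instead of an eigenvalue computation.

**Key words:** conjugate gradient method, global convergence, potential function, sufficient descent, Wolfe line search.

## 1 Introduction

We are concerned with the problem

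$$\min\ f(x),\quad x\in\mathcal R^n, \tag{1.1}$$

under the following hypothesis, in which $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.1.** *The function $f$ is bounded below and differentiable, and $\nabla f$ is Lipschitz continuous with constant $L>0$.*

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A conjugate gradient method starts from $d_1=-g_1$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k \tag{1.2}$$

with stepsizes $\alpha_k>0$. We put $s_k=\alpha_kd_k$ and $y_k=g_{k+1}-g_k$. Since the method stops at a stationary point, we suppose throughout that $g_k\ne0$ for all $k$.

By projecting the scaled memoryless BFGS direction, Dai and Kou [1] arrived at a parameter of Dai–Liao type [2], namely

$$\beta_k(\tau_k)=\frac{g_{k+1}^Ty_k-t_k\,g_{k+1}^Ts_k}{d_k^Ty_k},\qquad t_k=\tau_k+\tau_k^H-\tau_k^B. \tag{1.3}$$

Here the scaling parameter $\tau_k$ is one of

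$$\tau_k^B=\frac{s_k^Ty_k}{\|s_k\|^2},\qquad \tau_k^H=\frac{\|y_k\|^2}{s_k^Ty_k},\qquad \min\{1,\tau_k^B\},\qquad \min\{1,\tau_k^H\}. \tag{1.4}$$

For nonconvex functions they used the truncation

$$\beta_k^+(\tau_k)=\max\left\{\beta_k(\tau_k),\ \eta\,\frac{g_{k+1}^Td_k}{\|d_k\|^2}\right\},\qquad \eta\in[0,1). \tag{1.5}$$

Their improved Wolfe line search ensures that

$$f_{k+1}\le f_k+\delta\alpha_k\,g_k^Td_k+\eta_k, \tag{1.6}$$

$$g_{k+1}^Td_k\ge\sigma\,g_k^Td_k, \tag{1.7}$$

where $0<\delta<\sigma<1$ and $\{\eta_k\}$ is positive and summable. It also imposes a second upper bound on $f_{k+1}-f_k$, which we shall not need. The main convergence result of that paper [1, Theorem 4.4] says that, under Assumption 1.1, the truncated method gives $\liminf\|g_k\|=0$ if $\{x_k\}$ is bounded.

The proof in [1] obtains sufficient descent from the smallest eigenvalue of a symmetrized iteration matrix. It then follows Gilbert and Nocedal [3], who assume that the gradients stay away from zero and argue in three stages. First, the unit directions $u_k=d_k/\|d_k\|$ satisfy $\sum\|u_{k+1}-u_k\|^2<\infty$. Second, an estimate of products of the $\beta_k$, based on their Property $(*)$, yields arbitrarily long blocks of iterations in which most steps are long. Third, such a block is shown to carry the iterates out of a bounded set. For the last two stages, [1] refers the reader to [3].

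The most economical version of this argument that we know, and the work closest to ours, is that of Hager and Zhang [4, Theorem 3.2]. For their own method they avoid counting long steps. They bound the total length of the steps in a block, unroll a recursion for $\|d_k\|^2$ into a sum of products, and apply the arithmetic–geometric mean inequality block by block. Further analyses in this tradition are surveyed in [5], and Property $(*)$ remains in use in recent work such as [6].

The contribution of this paper is to remove the blocks altogether. If the theorem failed, then $\|d_k\|$ would tend to infinity, and so would

$$V_k=\log\|d_k\|-C\,x_k^Tu_k \tag{1.8}$$

for every constant $C$. Yet for a suitable $C$, a comparison of two consecutive iterations gives $V_{k+1}-V_k\le-\frac12+o(1)$.

Section 2 proves sufficient descent, and Section 3 records what the line search provides. The potential argument and the main result, Theorem 4.3, are in Section 4. The last section compares the proof with its predecessors. None of our proofs relies on a cited result.

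## 2 The Sufficient Descent Property

One computation will cover all four scaling parameters. Set

$$c=\min\left\{\frac34,\ \frac1L,\ 1-\eta\right\}.$$

If $d_k^Ty_k>0$, the Cauchy–Schwarz inequality and Assumption 1.1 give $0<\tau_k^B\le\tau_k^H$ and $\tau_k^B\le L$. In particular $c\,\tau_k^B\le\min\{1,\tau_k^B\}$, so each choice in (1.4) satisfies

$$c\,\tau_k^B\le\tau_k\le\tau_k^H,\qquad\text{and hence}\qquad 0<t_k\le2\tau_k^H. \tag{2.1}$$

Nothing else about $\tau_k$ will be used.

**Lemma 2.1.** *Let Assumption 1.1 hold, and let $\beta_k$ in (1.2) be $\beta_k(\tau_k)$ or $\beta_k^+(\tau_k)$, with $\tau_k$ from (1.4). If $d_k^Ty_k>0$, then*

$$-g_{k+1}^Td_{k+1}\ge c\,\|g_{k+1}\|^2. \tag{2.2}$$

*Proof.* Write $g=g_{k+1}$ and omit the index $k$. By (1.2), we must show that $\beta\,g^Td\le(1-c)\|g\|^2$. Let

$$p=\frac{g^Ts}{\|s\|^2}\,s,\qquad v=\frac{g^Ts}{s^Ty}\,y.$$

Both $g-p$ and $g-v$ are orthogonal to $s$, and hence to $p$. From (1.3),

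$$\beta(\tau)\,g^Td=g^Tv-(\tau+\tau^H-\tau^B)\frac{(g^Ts)^2}{s^Ty}=v^T(g-v)+\Big(1-\frac{\tau}{\tau^B}\Big)\|p\|^2.$$

The inequality $a^Tb\le\frac14\|a+b\|^2$ gives $v^T(g-v)=(v-p)^T(g-v)\le\frac14\|g-p\|^2$. Therefore, by (2.1) and Pythagoras' theorem,

$$\beta(\tau)\,g^Td\le\tfrac14\|g-p\|^2+(1-c)\|p\|^2\le(1-c)\|g\|^2.$$

If instead $\beta$ is the second entry in (1.5), then $\beta\,g^Td=\eta\|p\|^2\le(1-c)\|g\|^2$. □

## 3 The Improved Wolfe Line Search

The next lemma shows that the denominators in (1.3)–(1.5) never vanish. Its second assertion comes from the classical argument of Zoutendijk [7], adapted to (1.6) as in [1].

**Lemma 3.1.** *Let Assumption 1.1 hold, let $\beta_k$ be as in Lemma 2.1, and let the stepsizes satisfy (1.6) and (1.7). Then, for all $k$,*

$$d_k^Ty_k\ge-(1-\sigma)\,g_k^Td_k\ge(1-\sigma)\,c\,\|g_k\|^2>0. \tag{3.1}$$

*Moreover,*

$$\sum_{k\ge1}\frac{\|g_k\|^4}{\|d_k\|^2}<\infty. \tag{3.2}$$

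*Proof.* The first inequality in (3.1) is (1.7). The second holds for $k=1$ because $d_1=-g_1$, and it passes from $k$ to $k+1$ by Lemma 2.1.

Now (1.6) gives $\delta c\,\alpha_k\|g_k\|^2\le f_k-f_{k+1}+\eta_k$. Since $f$ is bounded below, $\sum\alpha_k\|g_k\|^2<\infty$. This implies (3.2), because $L\alpha_k\|d_k\|^2\ge d_k^Ty_k\ge(1-\sigma)c\|g_k\|^2$. □

## 4 Convergence Analysis

We begin with the uniformly convex case [1, Theorem 4.2], where no truncation is required. It is included only for completeness: the argument is essentially that of [1], and the main theorem does not depend on it.

**Theorem 4.1.** *Let Assumption 1.1 hold, and suppose that $(\nabla f(x)-\nabla f(z))^T(x-z)\ge\mu\|x-z\|^2$ for some $\mu>0$ and all $x,z$. Then the method (1.2) with $\beta_k=\beta_k(\tau_k)$, $\tau_k$ from (1.4), and stepsizes satisfying (1.6) and (1.7) gives $g_k\to0$.*

*Proof.* We have $s_k^Ty_k\ge\mu\|s_k\|^2$, so $0<t_k\le2L^2/\mu$ by (2.1). Then (1.3) gives $|\beta_k|\,\|d_k\|\le\mu^{-1}(L+2L^2/\mu)\|g_{k+1}\|$. Thus $\|d_k\|/\|g_k\|$ is bounded, and (3.2) yields $\sum\|g_k\|^2<\infty$. □

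For general functions, the following lemma takes the place of the block analysis. It concerns the recursion (1.2) alone and makes no use of $f$.

**Lemma 4.2.** *Let (1.2) hold with $\alpha_k>0$ and with $\{x_k\}$ and $\{g_k\}$ bounded. Suppose that, for some constant $C$ and all large $k$,*

$$0\le\beta_k\le\tfrac12+C\|s_k\|. \tag{4.1}$$

*Then $\|d_k\|$ does not tend to infinity.*

*Proof.* Suppose that $\|d_k\|\to\infty$. For large $k$, put $u_k=d_k/\|d_k\|$ and $q_k=\beta_k\|d_k\|/\|d_{k+1}\|\ge0$. By (1.2),

$$u_{k+1}-q_ku_k=-\frac{g_{k+1}}{\|d_{k+1}\|}\to0.$$

As the $u_k$ are unit vectors and $q_k\ge0$, this forces $q_k\to1$, and hence $u_{k+1}-u_k\to0$. Since $\{x_k\}$ is bounded,

$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=s_k^Tu_k+x_{k+1}^T(u_{k+1}-u_k)=\|s_k\|+o(1). \tag{4.2}$$

On the other hand, the inequality $\log r\le r-1$, together with (1.2) and (4.1), gives

$$\log\frac{\|d_{k+1}\|}{\|d_k\|}\le\beta_k+\frac{\|g_{k+1}\|}{\|d_k\|}-1\le C\|s_k\|-\frac12+o(1). \tag{4.3}$$

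Subtracting $C$ times (4.2) from (4.3), we find that $V_k=\log\|d_k\|-C\,x_k^Tu_k$ satisfies

$$V_{k+1}-V_k\le-\tfrac12+o(1).$$

Thus $V_k\to-\infty$. This is impossible, since $\log\|d_k\|\to+\infty$ and $x_k^Tu_k$ is bounded. □

We can now prove the main result, which is [1, Theorem 4.4].

**Theorem 4.3.** *Let Assumption 1.1 hold. In the method (1.2), take $\beta_k=\beta_k^+(\tau_k)$ with $\eta\in[0,1)$ and $\tau_k$ any of the values (1.4), and let the stepsizes satisfy (1.6) and (1.7). If $\{x_k\}$ is bounded, then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* The gradients are bounded because the iterates are. So if the conclusion fails, there are constants with $0<\gamma\le\|g_k\|\le\Gamma$ for all $k$, and (3.2) gives $\|d_k\|\to\infty$. To contradict Lemma 4.2, it suffices to verify (4.1).

The second entry in (1.5) has absolute value at most $\Gamma/\|d_k\|$, so $\beta_k\|d_k\|\ge-\Gamma$. Since $|\beta_k|\,\|d_k\|=\|d_{k+1}+g_{k+1}\|\to\infty$, we must have $\beta_k\|d_k\|>\Gamma$ for all large $k$. For these $k$, therefore,

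$$\beta_k=\beta_k(\tau_k)>0.$$

For the upper bound, (3.1) gives $-g_{k+1}^Ts_k\le-g_k^Ts_k\le s_k^Ty_k/(1-\sigma)$. Using $0<t_k\le2\tau_k^H$, and then $\|y_k\|\le2\Gamma$ and $\|y_k\|\le L\|s_k\|$, we bound the numerator in (1.3) by

$$g_{k+1}^Ty_k-t_k\,g_{k+1}^Ts_k\le\Gamma\|y_k\|+\frac{2\|y_k\|^2}{1-\sigma}\le\frac{5\Gamma L}{1-\sigma}\,\|s_k\|.$$

The denominator is at least $(1-\sigma)c\gamma^2$ by (3.1). Hence (4.1) holds with $C=5\Gamma L/\big((1-\sigma)^2c\gamma^2\big)$. □

**Remark 1.** Theorem 4.3 remains true if the method is restarted, by setting $\beta_k=0$, at arbitrary iterations. A restart satisfies (2.2), so Lemma 3.1 is unaffected. In the proof of the theorem, $\|d_k\|\to\infty$ then leaves only finitely many restarts.

**Remark 2.** The term $\frac12$ in (4.1) was not needed above. It is there so that Lemma 4.2 also yields the theorem of Gilbert and Nocedal [3, Theorem 4.3]. That theorem concerns methods with $\beta_k\ge0$, bounded iterates and gradients, sufficient descent, the Zoutendijk condition and Property $(*)$. If the gradients stay away from zero, sufficient descent and the Zoutendijk condition give $\|d_k\|\to\infty$. Property $(*)$ then supplies $b>1$ and $\lambda>0$ such that $|\beta_k|\le b$ always, and $|\beta_k|\le1/(2b)$ when $\|s_k\|\le\lambda$. So (4.1) holds with $C=b/\lambda$, a contradiction.

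## 5 Conclusions and Discussions

We have proved the Dai–Kou convergence theorem for general functions under its original hypotheses, including bounded iterates, for all four scaling parameters and every $\eta\in[0,1)$.

Several ingredients are inherited. The geometric idea that slowly turning directions cannot keep producing long steps inside a bounded set is due to Gilbert and Nocedal [3]. Bounds of the form $\beta_k\le C\|s_k\|$ appear in [1] and [4], and our use of $\log r\le r-1$ corresponds to the arithmetic–geometric mean inequality in [4]. Proving descent by completing a square also goes back to Hager and Zhang [4, 5].

Two steps are, as far as we know, new. The first is to complete the square only in the orthogonal complement of $d_k$. This covers the choices with $\tau_k<\tau_k^B$ and dispenses with the eigenvalue formula, its monotonicity analysis and the four separate cases in [1]. The second, and the more important, is the potential (1.8). By (4.2), the step length is the increment of a bounded sequence up to an error $o(1)$, so it can be cancelled from (4.3) one iteration at a time. As a result, the proof needs no square summability of $u_{k+1}-u_k$, no choice of block length, no count of long steps and no estimate of products of the $\beta_k$.

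## References

[1] Y. H. Dai and C. X. Kou, *A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search*, SIAM J. Optim., 23 (2013), pp. 296–320. Theorem numbers refer to the authors' manuscript.

[2] Y. H. Dai and L. Z. Liao, *New conjugacy conditions and related nonlinear conjugate gradient methods*, Appl. Math. Optim., 43 (2001), pp. 87–101.

[3] J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim., 2 (1992), pp. 21–42.

[4] W. W. Hager and H. Zhang, *A new conjugate gradient method with guaranteed descent and an efficient line search*, SIAM J. Optim., 16 (2005), pp. 170–192.

[5] W. W. Hager and H. Zhang, *A survey of nonlinear conjugate gradient methods*, Pacific J. Optim., 2 (2006), pp. 35–58.

[6] S. Kumar and P. Dagar, *Wolfe-type non-linear conjugate gradient methods for robust multiobjective optimization*, arXiv:2612.08675, 2026.

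[7] G. Zoutendijk, *Nonlinear programming, computational methods*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970, pp. 37–86.
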